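\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\EX}{\mathbf{EX}}
\newcommand{\AX}{\mathbf{AX}}
\newcommand{\EF}{\mathbf{EF}}
\newcommand{\AG}{\mathbf{AG}}
\newcommand{\EU}{\mathbf{EU}}
\newcommand{\AU}{\mathbf{AU}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\CUT}{\mathsf{CUT}}
\newcommand{\SQRT}{\mathsf{SQRT}}
\newcommand{\ADD}{\mathsf{ADD}}
\newcommand{\reduction}[2]{\par\medskip\noindent
\fbox{\parbox{0.97\linewidth}{\textbf{Reduction #1:} #2}}\par\medskip}

\title{Almost linear QBF encodings for QCTL model-checking at bounded quantifier depth}
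\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hossain and Laroussinie reduced model-checking for Quantified CTL (QCTL), in the structure semantics, to the validity of a prenex QBF of size $O(|\K|\cdot|\Phi|)$. We give a polynomial-time reduction to a prenex QBF of size
\[
O\big(|\K|+|\Phi|+|V|\,(q+\log\log|V|)\big),
\]
where $V$ is the set of states, $q$ is the nesting depth of the propositional quantifiers, and $|\K|$ counts states, edges and labels. For bounded $q$, the size drops from quadratic to almost linear. Since this reduction uses many alternations, we also give a trade-off: for a prenex formula and any $a\geq1$, adding $a$ quantifier blocks suffices for size $O(|\K|+|\Phi|+|V|(q+a|\Phi|^{1/a}))$. We complement these results with counting lower bounds for translations with free propositions, and with two conditional lower bounds.
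\end{abstract}

\section{Introduction}

The temporal logic CTL is a standard specification language for finite-state systems. Its model-checking algorithm makes one pass over the Kripke structure $\K$ for each subformula of the specification $\Phi$, and so runs in time $O(|\K|\cdot|\Phi|)$~\cite{CES}. Quantified CTL (QCTL) adds formulas $\exists p.\varphi$, which ask for a labelling by $p$ that makes $\varphi$ true~\cite{Kup,Fre,LM}. Throughout this paper the labelling is put on the states of $\K$, which is known as the \emph{structure semantics}. The logic then has essentially the power of monadic second-order logic, and model-checking is PSPACE-complete~\cite{LM}.

This makes quantified Boolean formulas (QBF) a natural target. Hossain and Laroussinie designed and implemented several reductions from QCTL model-checking to QBF~\cite{HL19,HL}. The smallest one, called $\mathsf{PNF}$, yields a prenex formula of size $O(|\K|\cdot|\Phi|)$, and we know of no better bound in the literature. The product has the same origin as in the CTL algorithm: each temporal subformula receives its own variable for every state and its own copy of the transition relation.

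In this paper we show that only \emph{nested propositional quantifiers} need to be paid for at every state. If $q$ is their nesting depth and $V$ is the set of states, our main result (Theorem~\ref{th-main}) gives a prenex QBF of size
\[
O\big(|\K|+|\Phi|+|V|\,(q+\log\log|V|)\big)
\]
for an arbitrary QCTL formula. Here $|\K|$ includes the labelling. The $\log\log$ term can be omitted unless $|V|/\log^2|V|<|\Phi|<|V|\log\log|V|$. Thus, for bounded $q$, the size is linear in the input outside this range and almost linear inside it.

That reduction, called $\ADD$, uses many quantifier alternations. We therefore give two others which control them. For a prenex formula with $k$ quantifier blocks and $q$ quantified propositions the bounds are as follows, where $\widetilde O$ hides polylogarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Reduction & Blocks & Size\\
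\hline
$\mathsf{PNF}$ \cite{HL} & $k+1$ or $k+2$ & $O(|\K|\cdot|\Phi|)$\\
\hline
$\SQRT$ & $k+1$ & $\widetilde O(|\K|\cdot|\Phi|^{1/2}+|\Phi|+q|V|)$\\
$\CUT_a$, $a\geq1$ & $k+a$ & $O(|\K|+|\Phi|+|V|(q+a|\Phi|^{1/a}))$\\
$\ADD$ & unrestricted & $O(|\K|+|\Phi|+|V|(q+\log\log|V|))$\\
\hline
\end{tabular}
\end{center}
We also examine the limits of such results. In particular, a truly subquadratic bound for unbounded $q$, achieved within truly subquadratic space, would improve Savitch's theorem.

Our tools have classical sources. Sharing one copy of a transition relation through universal quantifiers goes back to Savitch~\cite{Sav} and to Stockmeyer and Meyer~\cite{SM}, and it is used in bounded model-checking~\cite{DHK,JB}. Guessing intermediate values and challenging one of them is the method of Nepomnja\v{s}\v{c}i\u{\i}~\cite{Nep} and of the Dymond--Tompa game~\cite{DT}. Cutting a formula into balanced parts comes from Spira~\cite{Spi}, see also Buss~\cite{Bus}, and exchanging the roles of the players to save alternations is familiar from time-space lower bounds~\cite{FLMV}. We test least fixpoints with a single universally quantified set, as $\mathsf{PNF}$ does. What has to be added for QCTL is a way of cutting formulas whose subformulas depend on quantifiers above them, at a cost which adds up across quantifier levels, and a final phase which follows single states. Recent work on CNF encodings~\cite{KPS} minimises the number of clauses of unbounded width, which is a different measure from ours.

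Section~\ref{sec-def} fixes the definitions. Section~\ref{sec-red} presents the three reductions, and Section~\ref{sec-low} the lower bounds. Two circuit constructions are given in the appendix.

\section{Definitions}
\label{sec-def}

Throughout, $\log z$ stands for $\max(1,\log_2z)$.

\subsection{Kripke structures}

\begin{definition}
A \emph{Kripke structure} $\K=\langle V,E,\ell\rangle$ is a finite directed graph $(V,E)$ in which every state has a successor, together with a finite set $\ell(x)$ of atomic propositions for each state $x$. Its size is $|\K|=|V|+|E|+\sum_x|\ell(x)|$.
\end{definition}

The last sum is not counted in~\cite{HL}. It changes the size only by a constant factor when the structures use a fixed set of labels. In any case it is at most $|V|\cdot|\Phi|$ once the labels absent from $\Phi$ are deleted.

\subsection{QCTL}

\begin{definition}
QCTL formulas are generated by
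\[
\varphi,\psi::=p\mid\neg\varphi\mid\varphi\vee\psi\mid\EX\varphi\mid
\mathbf E\varphi\mathbf U\psi\mid\mathbf A\varphi\mathbf U\psi\mid\exists p.\varphi .
\]
The \emph{size} $|\Phi|$ is the number of nodes of the syntax tree of $\Phi$. Its \emph{quantifier depth} is the largest number of quantifier nodes $\exists p$ on a branch. CTL is the fragment of quantifier depth $0$.
\end{definition}

We use the usual abbreviations $\wedge,\Rightarrow,\forall,\AX,\EF,\AG$, and we identify a node with the occurrence of a subformula rooted there. After renaming, every quantifier binds its own proposition, which occurs neither free in $\Phi$ nor in $\K$.

An \emph{environment} $\varepsilon$ assigns sets of states to some propositions. The \emph{value} $\sem\varphi_\varepsilon\subseteq V$ of a formula is defined inductively. The value of $p$ is $\varepsilon(p)$ if this is defined, and $\{x:p\in\ell(x)\}$ otherwise. Negation is complement, disjunction is union, and
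\[
\sem{\exists p.\varphi}_\varepsilon=\bigcup_{S\subseteq V}\sem\varphi_{\varepsilon[p\mapsto S]} .
\]
The modalities act on the values $Y,Z$ of their arguments. The set $\EX(Y)$ (resp.\ $\AX(Y)$) consists of the states with some successor (resp.\ all successors) in $Y$. The set $\EU(Y,Z)$ (resp.\ $\AU(Y,Z)$) consists of the states from which some (resp.\ every) infinite path reaches $Z$ with all earlier states in $Y$. These two sets are the least fixpoints of the monotone maps
\begin{equation}
\label{eq-fix}
S\mapsto Z\cup(Y\cap\EX(S))\qquad\text{and}\qquad S\mapsto Z\cup(Y\cap\AX(S)).
\end{equation}

\subsection{Translations into QBF}

The size of a QBF is the number of nodes of its syntax tree, so an occurrence of a variable counts for one, as in~\cite{HL}. A \emph{block} of a prenex formula is a maximal sequence of quantifiers of one kind.

We describe matrices as Boolean circuits of fan-in at most two. This is harmless by Tseitin's transformation~\cite{Tse}. Add one variable per gate to the last block, and let $\Delta$ be the conjunction of the gate definitions. Use the matrix $\Delta\wedge\mathit{out}$ if the last block is existential, and $\Delta\Rightarrow\mathit{out}$ if it is universal. No block is added, and the size is linear in the number of gates and variables.

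Like Theorem~1 of~\cite{HL}, our results allow some propositions to remain free.

\begin{definition}
An \emph{instance} consists of a structure $\K$, a state $x_0$, a formula $\Phi$, and a set $P$ of free propositions of $\Phi$, called \emph{parameters}. A \emph{translation} of the instance is a QBF with free variables among the $p^x$ ($p\in P$, $x\in V$) which has the following property. For every $\varepsilon\colon P\to2^V$, it is true under the valuation $p^x:=[x\in\varepsilon(p)]$ if and only if $x_0\in\sem\Phi_\varepsilon$.
\end{definition}

Model-checking is the case $P=\emptyset$, in which translations are closed.

\section{Model-checking QCTL}
\label{sec-red}

Fix an instance. We write $n=|V|$, $s=|\Phi|$ and $f=|P|$, and we let $q$ be the quantifier depth of $\Phi$. A set of states is represented by $n$ bits.

\subsection{Overview}

Our main result is the following.

\begin{theorem}
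\label{th-main}
For every instance, one can compute in polynomial time a prenex translation of size
\[
O\big(|\K|+s+n(f+q+\lambda)\big),\qquad\text{where }\
\lambda=\log\frac{s\log^2n}{n+s}\leq2\log\log n .
\]
In particular, the size is $O(|\K|+s+n(f+q))$ if $s\leq n/\log^2n$ or $s\geq n\log\log n$.
\end{theorem}

Since $f$, $q$ and $\lambda$ are $O(s)$, this bound is always $O(|\K|\cdot s)$. The second result bounds the number of blocks as well.

\begin{theorem}
\label{th-cut}
For every instance and every integer $a\geq1$, one can compute, in time polynomial in $|\K|$, $s$ and $a$, a prenex translation with $2q+a+1$ blocks, the first one existential, and of size
\[
O\big(|\K|+s+n\,(f+(q+a)s^{1/a})\big).
\]
For $a=\lceil\log s\rceil$ the size is $O(|\K|+s+n(f+q+\log s))$.
\end{theorem}

The constants in both theorems are absolute. We start with Theorem~\ref{th-cut}, whose QBF describes a dispute. One player states the values of a few subformulas. The other contests one statement and gives values on the part of $\Phi$ just below it, and so on. The dispute ends at a single operator, so a single copy of $\K$ is enough to settle it.

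\subsection{Testing one operator}

Let $o$ range over $\mathrm{id},\neg,\vee,\EX,\EU,\AU$, viewed as operations on two sets. The unary ones ignore their second argument.

\begin{lemma}
\label{lem-ok}
There is a circuit $\ok(o,X,Y,Z,W)$ of size $O(|V|+|E|)$ such that $X=o(Y,Z)$ if and only if $\ok(o,X,Y,Z,W)$ holds for every $W\subseteq V$.
\end{lemma}

\begin{proof}
For the first four operators, compute $o(Y,Z)$ and compare it with $X$. For $\EU$ and $\AU$, let $F$ be the corresponding map in~\eqref{eq-fix}, and test
\[
F(X)\subseteq X\ \wedge\ \big(F(W)\subseteq W\Rightarrow X\subseteq W\big).
\]
This holds for all $W$ exactly when $X$ is the least set with $F(X)\subseteq X$. By the Knaster--Tarski theorem, that set is the least fixpoint of $F$. Each of the six tests has size $O(|V|+|E|)$, and $o$ selects one of them.
\end{proof}

\subsection{Reduction via cuts in the formula ($\CUT$)}

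\subsubsection{Cutting the syntax tree}

Delete the edge from each quantifier node to its child. The resulting components of the syntax tree are called \emph{layers}. All nodes of a layer are evaluated in the same environment. A \emph{region} is a nonempty connected subset $R$ of a layer. Its \emph{boundary} consists of the nodes of that layer which lie outside $R$ and have their parent in $R$.

The \emph{weight} of a quantifier node is the size of the whole subformula rooted there, and every other node has weight $1$. Weights of sets are sums. Hence the weight of a layer is the size of the subformula at its root.

A \emph{cut} of $R$ is a list $c_1,\dots,c_r$ of distinct nodes of $R$ such that $c_1$ is the root of $R$. The \emph{piece} of $c_i$ is the region formed by the nodes of $R$ whose closest ancestor in the cut is $c_i$. A node counts as its own ancestor.

\begin{lemma}
\label{lem-cut}
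Let $b\geq2$ be an integer. Every region of weight $w$ has a cut with at most $3b$ nodes, computable in polynomial time, in which each piece is a single node or has weight at most $w/b$.
\end{lemma}

\begin{proof}
Process the region $R$ bottom-up. Let $S(u)$ be the union of $\{u\}$ and of the sets $S(v)$ for the unmarked children $v\in R$ of $u$. Mark $u$ if $S(u)$ has weight greater than $w/b$. The sets $S(u)$ of the marked nodes are disjoint, so fewer than $b$ nodes are marked. Take as cut the root, the marked nodes and their children in $R$. The piece of a marked node is a single node. The piece of an unmarked node $c$ of the cut is included in $S(c)$, whose weight is at most $w/b$.
\end{proof}

Fix $a\geq1$, and put $b=\max(2,\lceil s^{1/a}\rceil)$ and $D=2q+a+1$. We define a tree, the \emph{plan}, whose vertices are called \emph{positions}. They are of three kinds.
\begin{itemize}
\item The \emph{claim position} of a region carries the cut $c_1,\dots,c_r$ given by Lemma~\ref{lem-cut}, and has $r$ children. If the piece of $c_i$ has at least two nodes, the $i$-th child is the claim position of that piece. Otherwise it is the quantifier position of $c_i$ if $c_i$ is a quantifier node, and the test position of $c_i$ if not.
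\item The \emph{quantifier position} of $\exists p.\psi$ has one child, the claim position of the layer rooted at $\psi$.
\item A \emph{test position} has no child.
\end{itemize}
The root of the plan, at depth $1$, is the claim position of the top layer of $\Phi$.

\begin{lemma}
\label{lem-plan}
The plan has at most $3s$ positions and depth at most $D$.
\end{lemma}

\begin{proof}
Along a branch, the weights of the regions never increase. Indeed, the layer below a quantifier node weighs less than that node. When a claim position is the child of a claim position, the weight is divided by at least $b$ and remains at least $2$. As $s\leq b^a$, this happens at most $a-1$ times. The other positions of the branch are the root, at most $q$ quantifier positions and their children, and one test position. The total is at most $D$.

Every node of $\Phi$ has exactly one test or quantifier position. In particular, the plan has at most $s$ leaves. A claim position whose region has at least two nodes has at least two children, so there are fewer than $s$ of these. The remaining claim positions are those of one-node layers, and there are at most $s$ of them.
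\end{proof}

\subsubsection{The game}

Fix an environment $\varepsilon$ for the parameters. The game has $D$ rounds. Player $\exists$ moves in odd rounds and player $\forall$ in even rounds. The move of round $t$ consists of
\[
\text{an index } i_t\in\{1,\dots,3b\},\quad\text{a state } y_t,\quad\text{and sets } W_t,X_{t,1},\dots,X_{t,3b}\subseteq V .
\]
The moves determine a branch $\pi_1,\pi_2,\dots$ of the plan, starting at the root. If $\pi_{t-1}$ is a claim position with $r$ children, then $\pi_t$ is its child number $i=\min(i_t,r)$, and we call $A_t=X_{t-1,i}$ the \emph{contested claim}. If $\pi_{t-1}$ is a quantifier position, $\pi_t$ is its child. After a test position, $\pi_t$ is undefined.

When $\pi_t$ is a claim position with cut $c_1,\dots,c_r$, the set $X_{t,i}$ is a \emph{claim} on the value of $c_i$. For $i\geq2$, it is also called the \emph{standing claim} on $c_i$. A node which is not the root of a layer is separated from its parent at exactly one position of the plan. So the indices $(t,i)$ of its standing claim depend only on the node. Notice also that:
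\begin{quote}
$(*)$ every boundary node of the piece of $c_i$ is a boundary node of the region being cut, or is some $c_j$ strictly below $c_i$.
\end{quote}
Layers have empty boundary. Hence, whenever the play reaches a piece, all its boundary nodes already have standing claims.

The following rules determine whether the move of round $t$ is \emph{legal}.
\begin{enumerate}
\item For $t=1$, it is legal iff $x_0\in X_{1,1}$.
\item If $\pi_{t-1}$ and $\pi_t$ are claim positions, it is legal iff $X_{t,1}\neq A_t$.
\item If $\pi_t$ is a quantifier position, it is legal.
\item If $\pi_{t-1}$ is the quantifier position of $\exists p.\psi$, it is legal iff
\[
y_{t-1}\in X_{t,1}\iff y_{t-1}\in A_{t-1}.
\]
In this case the current environment is extended by $p\mapsto B_t$, where $B_t=W_t$ if $y_{t-1}\in A_{t-1}$, and $B_t=W_{t-1}$ otherwise.
\item If $\pi_t$ is the test position of a node $u$, it is legal iff $\ok(o,A_t,Y,Z,W_t)$ is false. Here $o$ is the operator of $u$, and $Y,Z$ are the standing claims on its children. If $u$ is a proposition, then $o=\mathrm{id}$ and $Y$ is its current value. An unused argument is $\emptyset$.
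\item If $\pi_t$ is undefined, it is illegal.
\end{enumerate}
The first player to make an illegal move loses. If all moves are legal, the player of round $D$ wins. Thus a test position reached legally is won by its mover exactly when that move is legal. In rule~4, the value of $p$ is chosen by whichever player maintains that $\exists p.\psi$ holds at $y_{t-1}$.

\begin{proposition}
\label{prop-game}
Player $\exists$ has a winning strategy if and only if $x_0\in\sem\Phi_\varepsilon$.
\end{proposition}

\begin{proof}
Call a claim \emph{correct} if it equals the value of its node in the current environment. Suppose that rounds $1,\dots,t$ were legal, that $\pi_t$ is the claim position of a region $R$, and that the standing claims on the boundary of $R$ are correct. Let $J$ be the player of round $t$ and $\bar J$ the opponent. We prove the following by induction on the height of $\pi_t$ in the plan.
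\begin{itemize}
\item[(i)] If all claims of round $t$ are correct, then $J$ can force a win.
\item[(ii)] Otherwise $\bar J$ can force a win.
\end{itemize}

For (i), let $c$ be the node contested by $\bar J$. The claim $A_{t+1}$ is correct, and by $(*)$ so are the standing claims on the boundary of the piece of $c$.
\begin{itemize}
\item If $\pi_{t+1}$ is a claim position, a legal move of $\bar J$ makes an incorrect claim on $c$, and (ii) applies to round $t+1$.
\item If $\pi_{t+1}$ is a test position, then $A_{t+1}=o(Y,Z)$. The move of $\bar J$ is illegal by Lemma~\ref{lem-ok}.
\item Suppose that $c=\exists p.\psi$, and let $y=y_{t+1}$. If $y\in A_{t+1}$, then $J$ takes for $W_{t+2}$ a value of $p$ that makes $\psi$ true at $y$. If $y\notin A_{t+1}$, then $\psi$ is false at $y$ for every value of $p$. In both cases it is legal for $J$ to make correct claims in round $t+2$. The new region is a layer, so its boundary is empty and (i) applies.
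\end{itemize}

For (ii), player $\bar J$ contests a lowest node $c$ of the cut whose claim in round $t$ is incorrect. By $(*)$, the standing claims on the boundary of its piece are correct.
\begin{itemize}
\item If $\pi_{t+1}$ is a claim position, $\bar J$ makes correct claims. This is legal because $A_{t+1}$ is incorrect, and (i) applies to round $t+1$.
\item If $\pi_{t+1}$ is a test position, then $A_{t+1}\neq o(Y,Z)$. Lemma~\ref{lem-ok} provides a set $W_{t+1}$ that makes the move legal.
\item Suppose that $c=\exists p.\psi$. Player $\bar J$ picks a state $y=y_{t+1}$ on which $A_{t+1}$ and the value of $c$ differ. If $y\notin A_{t+1}$, then $\bar J$ takes for $W_{t+1}$ a value of $p$ that makes $\psi$ true at $y$. If $y\in A_{t+1}$, then $\psi$ is false at $y$ for every value of $p$. In both cases a legal move in round $t+2$ makes an incorrect claim on $\psi$, and (ii) applies.
\end{itemize}

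Finally, if $x_0\in\sem\Phi_\varepsilon$, player $\exists$ can legally open with correct claims and wins by (i). Otherwise every legal opening has an incorrect claim on the root, and $\forall$ wins by (ii).
\end{proof}

It remains to compute the winner of a play. The next proposition is proved in Appendix~\ref{app-circuit}.

\begin{proposition}
\label{prop-circuit}
Moves can be encoded by $O(bn)$ bits, every bit string encoding a move, so that the winner of a play is computed from the moves and the variables $p^x$ by a circuit of size $O(|\K|+s+fn+Dbn)$. The circuit can be built in time polynomial in this bound.
\end{proposition}

Since $Db=O((q+a)s^{1/a})$, the following reduction proves Theorem~\ref{th-cut}.

\reduction{$\CUT_a$}{Quantify the bits of the $D$ moves in order, existentially in odd rounds and universally in even rounds, and take the circuit for ``$\exists$ wins'' as matrix. By Propositions~\ref{prop-game} and~\ref{prop-circuit}, this is a translation of size $O(|\K|+s+n(f+(q+a)s^{1/a}))$.}

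\begin{example}
The resource distribution benchmark of~\cite{HL} asks for $k$ target states such that every reachable state is within $d$ steps of a target. Its formula has size $O(kd)$ and quantifier depth $k+1$. The bound for $\mathsf{PNF}$ is $O(|\K|\cdot kd)$. With $a=\lceil\log s\rceil$ we obtain size $O(|\K|+kd+n(k+\log d))$ and $O(k+\log d)$ blocks.
\end{example}

\subsection{Prenex formulas and the method $\SQRT$}

With two blocks, $\CUT_1$ saves nothing on sparse structures. It is then better to cut once and to evaluate a whole piece. We use the following consequence of two known simulations~\cite{GS,PF}. Suppose that a nondeterministic random-access machine runs in time $t$, where $t$ is at least the input length. Then one can build, in time polynomial in $t$, a circuit of size $t\log^{O(1)}t$ with additional existentially quantified inputs that accepts the same inputs.

\begin{proposition}
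\label{prop-sqrt}
For every instance with $\Phi$ in CTL, one can compute in polynomial time a translation with an existential block followed by a universal block, of size $\widetilde O(|\K|\sqrt s+s+fn)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem-cut} to the whole formula with $b=\max(2,\lceil\sqrt s\rceil)$. We obtain a cut $c_1,\dots,c_r$ with $r=O(\sqrt s)$ whose pieces have at most $\sqrt s$ nodes. Call a tuple of sets $(X_1,\dots,X_r)$ \emph{good} if $x_0\in X_1$ and, for each $i$, the piece of $c_i$ evaluates to $X_i$ when every boundary node $c_j$ is given the value $X_j$. By induction from the leaves, the second condition says that every $X_i$ is the value of $c_i$. So a good tuple exists iff $x_0\in\sem\Phi_\varepsilon$.

Given $\K$, $x_0$, $\Phi$, the cut, $\varepsilon$ and the tuple, a nondeterministic machine can recognise that the tuple is not good. It checks $x_0\notin X_1$, or guesses $i$ and evaluates one piece in time $O(|\K|)$ per node~\cite{CES}. Including the reading of the input, this takes time $\widetilde O(|\K|\sqrt s+s+fn)$. Convert the machine into a circuit and fix all its ordinary inputs except $\varepsilon$ and the tuple. Negating gives a universal formula for ``the tuple is good''. It remains to quantify the tuple existentially.
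\end{proof}

\begin{corollary}
\label{cor-prenex}
Let $\Phi=Q_1P_1\dots Q_kP_k.\varphi$ have $k\geq1$ blocks and $q$ quantified propositions, with $\varphi$ in CTL. Model-checking $\Phi$ on $\K$ reduces in polynomial time to a closed prenex QBF with either
\begin{enumerate}
\item $k+a$ blocks and size $O(|\K|+s+n(q+as^{1/a}))$, for any $1\leq a\leq s$, or
\item $k+1$ blocks and size $\widetilde O(|\K|\sqrt s+s+qn)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Regard the quantified propositions that occur in $\varphi$ as its parameters. If $Q_k=\exists$, translate $\varphi$ by Theorem~\ref{th-cut}, with quantifier depth $0$, or by Proposition~\ref{prop-sqrt}. If $Q_k=\forall$, translate $\neg\varphi$ and negate the result. Then prefix the variables $p^x$, quantified as in $\Phi$. The first block of the translation merges with the $k$-th block of this prefix.
\end{proof}

\reduction{$\SQRT$}{For a prenex formula, keep the prefix and translate the CTL part by Proposition~\ref{prop-sqrt}, as in Corollary~\ref{cor-prenex}. One block is added, and the size is $\widetilde O(|\K|\sqrt s+s+qn)$.}

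\subsection{Method based on single states ($\ADD$)}

Halving the formula costs $\Theta(n)$ variables, however small the formula has become. We now stop halving at size about $(n+s)/\log^2n$. The rest is evaluated one state at a time, at a cost of $O(\log^2n)$ variables per temporal operator. These steps are too numerous for each to have its own circuit for reading $\K$ and $\Phi$. We first show how they can share one.

\subsubsection{Guessing algorithms}

Number the states of $\K$ and the nodes and propositions of $\Phi$. A \emph{guessing algorithm} is a fixed Turing machine which receives $n$, $s$ and $x_0$ in binary. It is deterministic, except that it may \emph{guess} a bit, existentially or universally. Acceptance is defined as for alternating machines. The algorithm may also ask:
\begin{itemize}
\item the value of its $j$-th guess, for any guess already made;
\item whether $(x,y)\in E$, whether $p\in\ell(x)$, whether $p\in P$, and whether $x\in\varepsilon(p)$ for $p\in P$;
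\item whether a node is the first or second child of another, and whether a node carries a given operator or proposition.
\end{itemize}
Questions are written in the work space, but past guesses do not occupy work space. The following lemma, proved in Appendix~\ref{app-guess}, shows that deterministic steps and questions need not be counted.

\begin{lemma}
\label{lem-guess}
Let $T$ be given, and put $N=n+s+T$. Suppose that, for every $\varepsilon$, every run of a guessing algorithm halts, makes at most $T$ guesses and uses work space $O(\log N)$. Then one can compute, in time polynomial in $|\K|+N$, a prenex QBF of size $O(|\K|+s+fn+T)$ which is true under $p^x:=[x\in\varepsilon(p)]$ exactly when the algorithm accepts $\varepsilon$.
\end{lemma}

\subsubsection{The algorithm}

\begin{proposition}
\label{prop-algo}
There is a guessing algorithm which, on instances with $n\geq\log s$, accepts $\varepsilon$ iff $x_0\in\sem\Phi_\varepsilon$. Every run halts, makes $O(s+n(q+\lambda))$ guesses and uses work space $O(\log(n+s))$.
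\end{proposition}

\begin{proof}
Put $h=\lceil\log n\rceil$. A state is guessed as $h$ bits, read modulo $n$. A set is guessed as $n$ consecutive bits.

\emph{Records and goals.}
The algorithm may \emph{record} a guessed set as the value of a node or of a quantified proposition. A record consists of the name of that node or proposition, the rank of the first guess of the set, and the rank at which the previous record starts. It is stored among the guesses: the algorithm guesses its bits existentially and rejects if they are not the intended ones. Only the rank of the last record is kept in the work space, and the others are found by following the links. All ranks will be polynomial in $n+s$. So a record has $O(\log(n+s))$ bits, which is $O(n)$ because $n\geq\log s$.

The algorithm also keeps a \emph{goal} $(u,x,\sigma)$, made of a node, a state and a truth value. The \emph{current formula} is the subformula at $u$ in which every recorded node is replaced by a leaf denoting its set. It is evaluated in $\varepsilon$ extended by the recorded propositions. The goal is \emph{true} if the current formula has truth value $\sigma$ at $x$. Initially there are no records and the goal is $(\Phi,x_0,\top)$.

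If the current formula is a leaf, the algorithm decides the goal by a look-up. Otherwise it applies one of the two operations below. Both are \emph{sound}, in the following sense: the goal is true iff the existential player can force the operation to end in acceptance or in a true goal.

\emph{Operation Step.}
If $u=\exists p.\psi$, guess a set, existentially if $\sigma=\top$ and universally otherwise. Record it for $p$, and take the goal $(\psi,x,\sigma)$. This is sound and uses $O(n)$ guesses.

For any other operator, let $Y,Z$ be the values of the children in the current formula. We express the truth of $u$ at $x$ by a first-order condition on $E$, $Y$ and $Z$. This is immediate for $\neg$, $\vee$ and $\EX$. For $S\subseteq V$, define
\begin{align*}
\Path^S_0(x,y)&\iff x=y\ \vee\ (x\in S\wedge(x,y)\in E),\\
\Path^S_{j+1}(x,y)&\iff\exists z\,\big(\Path^S_j(x,z)\wedge\Path^S_j(z,y)\big).
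\end{align*}
As $2^h\geq n$, the condition $\Path^S_h(x,y)$ says that some finite path from $x$ to $y$ has all its states in $S$, except possibly the last one. Therefore
\begin{align*}
x\in\EU(Y,Z)\iff{}&\exists y\,\big(\Path^Y_h(x,y)\wedge y\in Z\big),\\
x\notin\AU(Y,Z)\iff{}&\exists y\,\Big(\Path^{V\setminus Z}_h(x,y)\wedge y\notin Z\ \wedge\\
&\quad\big(y\notin Y\vee\exists y'\,((y,y')\in E\wedge\Path^{V\setminus Z}_h(y',y))\big)\Big).
\end{align*}
The second equivalence says that, while avoiding $Z$, one can reach either a state outside $Y$ or a cycle.

The algorithm evaluates the relevant condition, or its negation, from the top down, pushing negations inwards. It guesses a state at each quantifier and one bit at each binary connective. The guess is existential at $\exists$ and $\vee$, and universal at $\forall$ and $\wedge$. It unfolds $\Path_j$ when it meets it, and keeps only $j$ and a constant number of states. After $O(h^2)$ guesses it reaches a literal. A literal about equality or $E$ is decided at once. A literal about $Y$ or $Z$ becomes the new goal, at the corresponding child of $u$. This is the usual evaluation game of the condition, so it is sound.

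\emph{Operation Split.}
Let $v$ be a non-leaf node of the current formula such that none of its proper ancestors in that formula is a quantifier node. Guess a set $X$ existentially. Then choose universally between the following two branches.
\begin{itemize}
\item[(a)] Record $X$ for $v$ and keep $(u,x,\sigma)$.
\item[(b)] Guess a state $y$ universally, take the goal $(v,y,[y\in X])$, and apply Step.
\end{itemize}
The goals $(v,y,[y\in X])$ are all true iff $X$ is the value of $v$. For this $X$, branch (a) does not change the value of the current formula, since no quantifier lies above $v$. Hence Split is sound. It uses $O(n)$ guesses, because $h^2=O(n)$.

\emph{Schedule.}
Put $\tau=4+\lceil(n+s)/h^2\rceil$, and let $w$ be the size of the current formula. If $w\leq\tau$, apply Step. If $w>\tau$, start at $u$. As long as the node reached is not a quantifier node and has a child whose subtree in the current formula has more than $w/2$ nodes, move to that child. Apply Split to the node $v$ at which this descent stops. Its subtree has more than $w/2$ nodes, so $v$ is not a leaf.

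Every operation decreases $w$. So every run halts, and by soundness the algorithm accepts iff the initial goal is true. The size of a subtree of the current formula is found by enumerating all nodes and walking up from each of them, consulting the records on the way. The parent of a node is also found by enumeration. Hence the work space is $O(\log(n+s))$.

\emph{Number of guesses.}
The node $u$ only moves downwards, so Step is applied to at most $q$ quantifier nodes in a run. Consider a Split. After branch (a) the size is less than $w/2+1\leq3w/4$. After branch (b) it is at most $w/2$, unless $v$ is a quantifier node. The number of Splits is therefore at most
\[
q+O\big(\log(s/\tau)\big)=O(q+\lambda).
\]
They are followed by at most $\tau$ Steps, which use $O(\tau h^2+qn)=O(n+s+qn)$ guesses in total. Altogether a run makes $O(s+n(q+\lambda))$ guesses.
\end{proof}

If $n<\log s$, then $n\log s\leq\log^2s=O(s)$, so Theorem~\ref{th-cut} already gives size $O(|\K|+s+n(f+q))$. The following reduction therefore proves the first assertion of Theorem~\ref{th-main}.

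\reduction{$\ADD$}{If $n<\log s$, use $\CUT_a$ with $a=\lceil\log s\rceil$. Otherwise apply Lemma~\ref{lem-guess} to the algorithm of Proposition~\ref{prop-algo}. The result is a prenex translation of size $O(|\K|+s+n(f+q+\lambda))$.}

For the second assertion, note that $\lambda=1$ if $s\leq n/\log^2n$, and that $n\lambda\leq2s$ if $s\geq n\log\log n$.

\section{Lower bounds}
\label{sec-low}

\subsection{The structure, the formula and the parameters}

For CTL formulas with parameters, Theorem~\ref{th-main} gives size $O(|\K|+s+fn+n\log\log n)$. A standard counting argument shows that each of the first three terms is needed, whatever the time spent on the translation.

\begin{proposition}
\label{prop-count}
For each of the quantities $|\K|$, $s$ and $fn$, there is an infinite family of CTL instances with parameters on which this quantity asymptotically dominates the other two and $n\log\log n$, and on which every translation has size at least proportional to it.
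\end{proposition}

\begin{proof}
Let $r$ be large and $m=\lceil r^{3/2}\rceil$. There are $2^{\Omega(m\log r)}$ sets $G$ of $m$ pairs $(i,j)$ with $1\leq i<j\leq r$. We associate two instances with each $G$.

In the first, the states are $x_0,\dots,x_r$. The edges are $(x_0,x_i)$ and $(x_i,x_i)$ for $i\geq1$, and $(x_i,x_j)$ for $(i,j)\in G$. The formula is $\EX(p\wedge\EX p')$, with parameters $p,p'$. In the second, the structure has one state and the formula is $\bigvee_{(i,j)\in G}(p_i\wedge p_j)$, all of whose propositions are parameters.

In either case, distinct sets $G$ give distinct Boolean functions of a fixed set of at most $2r+2$ variables. Up to renaming of bound variables, there are $2^{O(S\log r)}$ QBFs of size at most $S\leq r^2$ on these variables. So some $G$ requires size $\Omega(m)$. This is $\Omega(|\K|)$ in the first case and $\Omega(s)$ in the second.

Finally, take a cycle of $r$ states and the formula $\AG(p_1\vee\dots\vee p_r)$, with $r$ parameters. Its truth depends on all $fn=r^2$ variables $p_i^x$, so all of them occur in every translation.
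\end{proof}

\subsection{Quantifier depth}

The term $qn$ is quadratic when $q$ is proportional to $s$ and $n$. We have no unconditional lower bound for it. However, the construction of~\cite{SM} relates it to Savitch's inclusion $\mathrm{NSPACE}(r)\subseteq\mathrm{DSPACE}(r^2)$.

\begin{proposition}
\label{prop-savitch}
Let $0<\delta<1$. Suppose that some reduction from QCTL model-checking to QBF has output size and work space $O((|\K|+|\Phi|)^{2-\delta})$. Then $\mathrm{NSPACE}(r)\subseteq\mathrm{DSPACE}(r^{2-\delta}\log r)$.
\end{proposition}

\begin{proof}
Take a nondeterministic linear bounded automaton with a unique accepting configuration for each input length $r$. Let $\K$ be a path with one state per tape cell, end markers included, and with a loop on the last state. A configuration is described by a tuple of a constant number of propositions. The labels of $\K$ describe the initial and accepting configurations.

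Equality of two tuples is expressed by a CTL formula of constant size. So is the relation $\theta_0(C,C')$, ``$C'$ equals $C$ or follows it in one step'', by checking all windows of three cells with $\AG$ and $\EX$. Define $\theta_{j+1}(C,C')$ as
\[
\exists M\,\forall U\,\forall U'.\ \Big(\big((U,U')=(C,M)\vee(U,U')=(M,C')\big)\Rightarrow\theta_j(U,U')\Big).
\]
Then $\theta_j$ expresses reachability in at most $2^j$ steps, and some $j=O(r)$ suffices for acceptance. This instance has $|\K|+|\Phi|=O(r)$. The resulting QBF can be computed, stored and evaluated in space $O(r^{2-\delta}\log r)$.
\end{proof}

\subsection{Translations without alternation}

Proposition~\ref{prop-sqrt} translates CTL with two blocks and size $\widetilde O((|\K|+s+fn)^{3/2})$. One block does not allow any exponent below $2$, assuming the \emph{nondeterministic strong exponential time hypothesis} (NSETH)~\cite{CGI}. This hypothesis states that for every $\eta>0$ there is a $k$ such that unsatisfiability of $k$-CNF formulas with $\nu$ variables is not in nondeterministic time $O(2^{(1-\eta)\nu})$. The proof uses the split-and-list reduction of Williams~\cite{Wil}.

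\begin{proposition}
\label{prop-nseth}
Assume NSETH, and let $0<\delta<1$. No polynomial-time algorithm maps every CTL instance with parameters to a purely existential prenex translation of size $O((|\K|+s+fn)^{2-\delta})$.
\end{proposition}

\begin{proof}
Suppose that such an algorithm exists, and let $c\geq1$ be the exponent of its running time. Take a $k$-CNF with an even number $\nu$ of variables and $d=O(\nu^k)$ clauses. Put $r=2^{\lfloor\nu/(2c)\rfloor}$. Let $\K$ be a cycle $x_0,\dots,x_{r-1}$ in which $x_j$ has the single label $e_j$, and let
\[
\Phi=\bigwedge_{j<r}\AG\bigvee_{i=1}^d\big(p_i\wedge\EF(e_j\wedge p'_i)\big),
\]
with parameters $p_i,p'_i$. Then $|\K|+s+fn=O(rd)$. Compute the translation once, in time $2^{\nu/2}\nu^{O(1)}$.

Split the variables into two halves, and partition the assignments of each half into groups of $r$. Given a group $(\alpha_j)_{j<r}$ for the first half and a group $(\beta_j)_{j<r}$ for the second, put $x_j$ in $\varepsilon(p_i)$ iff $\alpha_j$ satisfies no literal of clause $i$. Define $\varepsilon(p'_i)$ from the $\beta_j$ in the same way. Then $x_0\in\sem\Phi_\varepsilon$ iff each of the $r^2$ combined assignments falsifies a clause.

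Unsatisfiability is thus certified by guessing a satisfying assignment of the matrix of the translation for each of the $2^\nu/r^2$ pairs of groups. The total time is
\[
\big(2^{\nu/2}+2^\nu r^{-\delta}\big)\nu^{O(1)}=2^{(1-\delta/(2c))\nu}\nu^{O(1)}.
\]
The constant $\delta/(2c)$ does not depend on $k$, which contradicts NSETH.
\end{proof}

\section{Conclusion}

QCTL model-checking in the structure semantics reduces to a prenex QBF of size $O(|\K|+|\Phi|+|V|(q+\log\log|V|))$. For bounded $q$ this is almost linear, and any exponent above $1$ is reached with a constant number of blocks. We do not know whether the term $|V|\log\log|V|$ can be removed. It matters only for sparse structures, small $q$, and formulas whose size is close to $|V|$. We also do not know whether the exponent $1/a$ of the trade-off is needed. Our results concern the size and the prefix of the formulas. The reductions have not been implemented, and their effect on the running time of solvers remains to be measured.

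\appendix

\section{Proof of Proposition~\ref{prop-circuit}}
\label{app-circuit}

\begin{proof}
Encode $i_t$ by $3b$ bits and $y_t$ by $n$ bits. In each case the value is the place of the first $1$, or the last place if there is none. All the signals $[i_t=i]$, $[i_t\geq i]$ and $[y_t=x]$ are computed with $O(b+n)$ gates per round.

For each position $\pi$ we compute a signal $\mathit{act}_\pi$ which says that the play visits $\pi$. It is true at the root. At any other position it is the signal of the parent, conjoined with at most one signal $[i_t=i]$ or $[i_t\geq i]$, where $t$ is the depth of $\pi$. By Lemma~\ref{lem-plan} this takes $O(s)$ gates in all.

We use the following selection circuit. Consider a family of positions of which at most one is visited, and suppose that each of them prescribes one of $g$ available sets. For each set, take the disjunction of the signals $\mathit{act}_\pi$ of the positions that prescribe it. Mask the set with this signal, and take the union of the masked sets. The cost is $O(gn)$ plus a constant per position of the family.

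Applied to the positions of depth $t$ whose parent is a claim position, this computes $A_t$ from $X_{t-1,1},\dots,X_{t-1,3b}$. Summed over $t$, the cost is $O(Dbn+s)$. The sets $B_t$ and the conditions in rules~1, 2 and~4 need $O(n)$ further gates per round.

At most one test position is visited in the whole play. This position determines the operator $o$ and the round $t$, hence which sets $A_t$ and $W_t$ are to be tested. It also determines where $Y$ and $Z$ are found. Unless unused, each is one of the following:
\begin{itemize}
\item a standing claim $X_{t',i}$, whose indices depend only on the node;
\item the set $B_{t'}$, for a proposition whose quantifier position has depth $t'-1$;
\item the set described by the variables $p^x$ of a parameter $p$;
\item the set $\{x:p\in\ell(x)\}$, for any other proposition $p$.
\end{itemize}
There are $O(Db+f)$ sets of the first three kinds, so selecting among them costs $O((Db+f)n+s)$. For the fourth kind, let $\mathit{sel}_p$ be the disjunction of the signals of the test positions of the occurrences of $p$. The bit for state $x$ is then the disjunction of the $\mathit{sel}_p$ with $p\in\ell(x)$. This costs $O(|\K|+s)$. We feed the selected arguments to a single copy of the circuit of Lemma~\ref{lem-ok}.

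The rule that applies in round $t$ is given by disjunctions of the signals of depth $t$, which costs $O(s+D)$ over all rounds. We thus obtain signals $L_1,\dots,L_D$ for the legality of the moves. Put $M_{D+1}=\top$ if $D$ is odd and $M_{D+1}=\bot$ otherwise. Put $M_t=L_t\wedge M_{t+1}$ for odd $t$, and $M_t=(L_t\Rightarrow M_{t+1})$ for even $t$. Then $M_1$ is true iff $\exists$ wins. The total size is $O(|\K|+s+fn+Dbn)$, and every step of the construction takes polynomial time.
\end{proof}

\section{Proof of Lemma~\ref{lem-guess}}
\label{app-guess}

\begin{proof}
The formula starts with $\forall\alpha_1\exists\gamma_1\dots\forall\alpha_T\exists\gamma_T$. Given these bits, a deterministic \emph{referee} simulates the algorithm, using $\gamma_j$ as its $j$-th guess. If that guess is universal and $\gamma_j\neq\alpha_j$, the referee rejects. The kind of the $j$-th guess is determined by $\varepsilon$ and the earlier guesses. So the pair $\forall\alpha_j\exists\gamma_j$ acts as a universal choice for a universal guess, and as an existential choice for an existential guess. By backward induction on $j$, the algorithm accepts iff this prefix followed by ``the referee accepts'' is true.

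A configuration of the referee has $L=O(\log N)$ bits, and one step asks at most one question. We may assume that there is a unique accepting configuration and that halting configurations are their own successors.

Each question looks up one of a constant number of tables, with one or two indices bounded by $N$. These tables include the lists $(\alpha_j)$ and $(\gamma_j)$. In total, $O(|\K|+s+fn+T)$ entries are not constantly false, and each of these is $\top$ or a variable. Decode the two indices from binary to unary with $O(N)$ gates. For each such entry, take its conjunction with the decoded bits of its indices and with the signal that selects its table. The answer is the disjunction of these conjunctions. The rest of a step is computed by $\log^{O(1)}N=O(N)$ gates. Hence there is a circuit
\[
\Next\colon\{0,1\}^L\to\{0,1\}^L
\]
of size $O(|\K|+s+fn+T)$, with the $\alpha_j$, $\gamma_j$ and $p^x$ as further inputs, which maps every configuration to its successor.

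Let $c_0$ and $d_0$ be the initial and accepting configurations. The referee always halts, so it accepts iff $\Next^{2^L}(c_0)=d_0$. Following~\cite{SM}, extend the prefix by $\exists m_1\forall\beta_1\dots\exists m_L\forall\beta_L$, where $m_j$ has $L$ bits and $\beta_j$ is one bit. Define by circuits
\[
(c_j,d_j)=\begin{cases}(c_{j-1},m_j)&\text{if }\beta_j=0,\\(m_j,d_{j-1})&\text{if }\beta_j=1,\end{cases}
\]
and take $\Next(c_L)=d_L$ as the matrix. By backward induction on $j$, the part of the formula after $\forall\beta_j$ expresses $\Next^{2^{L-j}}(c_j)=d_j$. For $j=0$, this says that the extension expresses acceptance by the referee. It adds $O(L^2)=O(N)$ variables and gates, and it uses one copy of $\Next$. The size is as stated, and the construction takes polynomial time.
\end{proof}

\end{document}
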